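# A short proof and a correction of a limit theorem for estimated integral curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** Koltchinskii and Sakhanenko gave three limit laws for the smallest distance between a kernel estimate of an integral curve and a target set, when a monotone transform of the distance is smooth. Starting from the same functional central limit theorem, we prove the first order law and the nondegenerate second order law in full, with one Taylor expansion each and no rate for the minimizing time. The third, degenerate law is false as published. The same argument proves it under a stronger gradient condition, which is also necessary when the minimizer is unique and the limiting covariance is nonsingular. For a curve that touches a smooth surface from one side, the rescaled squared distance converges to the square of a positive part.

*Keywords and phrases:* integral curves, kernel estimators, minimal distance, Skorokhod representation, diffusion tensor imaging.

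Consider a vector field $v$ on $\mathbb R^d$, supported in a bounded open convex set $G$, and noisy measurements

$$V_i=v(X_i)+\zeta_i,\qquad X_i\in G,\quad i=1,\dots,n. \tag{1}$$

The object to be recovered is the trajectory in $G$ given by

$$\dot x(t)=v(x(t)),\qquad x(0)=x_0\in G,\qquad 0\le t\le T. \tag{2}$$

In diffusion tensor imaging such a trajectory represents a nerve fiber, and one asks whether the fiber meets a given part of the brain. Koltchinskii, Sakhanenko and Cai [7] estimate it by the solution $\hat X_n$ of (2) for the field

$$\hat V_n(y)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{y-X_i}{h_n}\Big)V_i .$$

We work under the conditions of Koltchinskii and Sakhanenko [6]:

(A1) The errors $\{\zeta_i\}$ are independent of the design $\{X_i\}$;

(A2) The $X_i$ are i.i.d. uniform on $G$;

(A3) The $\zeta_i$ are i.i.d. and centered, with covariance $\Sigma$ and $\mathbb E|\zeta_i|^4<\infty$;

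(A4) $G$ has volume 1, and $v$ is a $C^2$ field with support in $G$;

(A5) There is $\gamma>0$ with $|x(t)-x(s)|\ge\gamma|t-s|$ for $s,t\in[0,T]$;

(A6) $nh_n^{d+3}\to\beta\in(0,\infty)$;

(A7) $K$ is a compactly supported $C^2$ probability density with mean zero.

Below, $|\cdot|$ is the Euclidean norm, $^*$ is transposition, primes are spatial derivatives, $a_+=\max(a,0)$, and $\to^d$ is convergence in distribution. Put $\varepsilon_n=(nh_n^{d-1})^{-1/2}$. By (A6), $\varepsilon_n$ is asymptotic to a positive multiple of $n^{-2/(d+3)}$.

Let $W$ be a standard Brownian motion in $\mathbb R^d$ and let $\psi(w)=\iint K(z)K(z+sw)\,dz\,ds$. The linear equation

$$
\begin{aligned}
d\xi(t)={}&\frac{\sqrt\beta}2\int K(u)\langle v''(x(t))u,u\rangle\,du\,dt+v'(x(t))\xi(t)\,dt\\
&+\Big(\psi(v(x(t)))\big[\Sigma+v(x(t))v(x(t))^*\big]\Big)^{1/2}dW(t),\qquad \xi(0)=0,
\end{aligned}\tag{3}
$$

defines a continuous Gaussian process, whose mean and covariance we write as $M_\beta(t)$ and $C(t,s)$. Like [6], we take the following functional limit theorem as our starting point.

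**Theorem 1** ([7, Theorem 1], in the form quoted in [6]). *Under (A1–7),*

$$\xi_n:=\varepsilon_n^{-1}(\hat X_n-x)\to^d\xi\quad\text{in } C([0,T];\mathbb R^d). \tag{4}$$

In [7] the errors are bounded, as they are in our counterexample. Formula (3) omits a centering term of order $h_n^{d-1}$ from the covariance and is meant for $d\ge2$. Neither point affects our proof of Theorem 2, which works in every dimension whenever (4) holds with some continuous limit.

For a closed subset $\Gamma$ of $G$ and a strictly increasing function $m$, proximity to $\Gamma$ is measured by $\varphi(y)=m(d(y,\Gamma))$. This special form will not matter, so let $\varphi:G\to\mathbb R$ be any continuous function. Set

$$g(t)=\varphi(x(t))-\min_{s\in[0,T]}\varphi(x(s)),\qquad M=\{\tau\in[0,T]:g(\tau)=0\},$$

$$\mu_n(T)=\min_{t\in[0,T]}\varphi(\hat X_n(t))-\min_{t\in[0,T]}\varphi(x(t)).$$

On the event that $\hat X_n$ leaves $G$, whose probability tends to zero, put $\mu_n(T)=0$. Smoothness is needed only locally:

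(A8) $\varphi$ is $C^1$ near each point $x(\tau)$, $\tau\in M$.

Write $v_\tau=v(x(\tau))$, and write $H_\tau$ for the bilinear form $\varphi''(x(\tau))$ when it exists.

**Theorem 2.** *Assume (A1–8).*

(i) *We have*

$$\varepsilon_n^{-1}\mu_n(T)\to^d\inf_{\tau\in M}\varphi'(x(\tau))^*\xi(\tau).$$

(ii) *Suppose that $M\subset(0,T)$ and that, for every $\tau\in M$, $\varphi$ is $C^2$ near $x(\tau)$, $\varphi'(x(\tau))=0$ and $H_\tau(v_\tau,v_\tau)>0$. Then*

$$\varepsilon_n^{-2}\mu_n(T)\to^d\inf_{\tau\in M}\frac12\left[H_\tau(\xi(\tau),\xi(\tau))-\frac{H_\tau(v_\tau,\xi(\tau))^2}{H_\tau(v_\tau,v_\tau)}\right].$$

(iii) *Suppose that, for every $\tau\in M$, $\varphi$ is $C^2$ near $x(\tau)$ and*

$$|\varphi'(x(t))|^2=o(g(t))\quad\text{as }t\to\tau, \tag{5}$$

*that is, for each $c>0$ we have $|\varphi'(x(t))|^2\le c\,g(t)$ on a neighborhood of $\tau$ in $[0,T]$. Then*

$$\varepsilon_n^{-2}\mu_n(T)\to^d\inf_{\tau\in M}\frac12H_\tau(\xi(\tau),\xi(\tau)).$$

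*When $M=\{\tau\}$, the infima disappear and $\xi(\tau)$ may be replaced by $Z\sim\mathcal N(M_\beta(\tau),C(\tau,\tau))$. The limit in (i) is then normal, with mean $\varphi'(x(\tau))^*M_\beta(\tau)$ and variance $\varphi'(x(\tau))^*C(\tau,\tau)\varphi'(x(\tau))$.*

Parts (i) and (ii) contain every assertion of [6, Theorem 2] except its last sentence. That sentence, which also appears in [7], claims the conclusion of (iii) when $\varphi'(x(\tau))=0$ and $H_\tau(v_\tau,\cdot)=0$ on $M$. Condition (5) implies both equalities. Indeed, at $t=\tau$ it gives $\varphi'(x(\tau))=0$, whence $g(t)=O(|t-\tau|^2)$ and $\varphi'(x(t))=o(|t-\tau|)$.

The two equalities alone do not suffice: **the last assertion of [6, Theorem 2] is false as stated.** Part (a) of the next result yields a counterexample. Part (b) shows that, for a unique minimizer with nonsingular covariance, (iii) covers every case in which that assertion is true.

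**Proposition 3.** *Assume (A1–7).*

(a) *Let $\varphi=\rho^2$, where $\rho$ is continuous on $G$ and $C^1$ near each $x(\tau)$, $\tau\in M$. If $\rho(x_0)>0$ and $\min_{t\in[0,T]}\rho(x(t))=0$, then*

$$\varepsilon_n^{-2}\mu_n(T)\to^d\Big(\inf_{\tau\in M}\rho'(x(\tau))^*\xi(\tau)\Big)_+^2 .$$

(b) *Let $M=\{\tau\}$, let $\varphi$ be $C^2$ near $x(\tau)$ with $\varphi'(x(\tau))=0$, and let $C(\tau,\tau)$ be nonsingular. Then $\varepsilon_n^{-2}\mu_n(T)\to^d\frac12H_\tau(Z,Z)$ if and only if (5) holds.*

In the following illustrations $M=\{\tau\}\subset(0,T)$ and $\varphi$ is a squared Euclidean distance.

- *A point.* Take $\varphi(y)=|y-a|^2$. If $x(\tau)\ne a$, part (i) gives the normal limit $2(x(\tau)-a)^*Z$. If $x(\tau)=a$, part (ii) applies because $v_\tau\neq0$ by (A5), and the limit is $|Z|^2-(v_\tau^*Z)^2/|v_\tau|^2$.

- *A hyperplane or a sphere.* Let $\rho$ be the signed distance to the surface, positive at $x_0$. Suppose the curve touches the surface at time $\tau$ without crossing it, and let $\nu=\rho'(x(\tau))$ be the unit normal there. By Proposition 3(a), $\varepsilon_n^{-2}\mu_n(T)\to^d(\nu^*Z)_+^2$. The positive part is missing from the tangential examples of [6] and from [7, Corollary 2].

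- *An explicit counterexample.* Take $G=(0,1)^2$ and $\Gamma=\{y\in G:y_2=\frac12\}$, so that $\varphi(y)=(y_2-\frac12)^2$. Let $v(y)=\chi(y)(1,\,2y_1-1)^*$, where $\chi$ is smooth, compactly supported in $G$, and equal to 1 on $[\frac18,\frac78]^2$. Let the coordinates of $\zeta_i$ be independent symmetric signs, and choose any $h_n$ and $K$ satisfying (A6–7). With $x_0=(\frac14,\frac9{16})^*$ and $T=\frac12$,

  $$x(t)=\Big(t+\tfrac14,\ \tfrac12+(t-\tfrac14)^2\Big)^*.$$

  Conditions (A1–8) hold with $\gamma=1$, and $M=\{\tau\}$ with $\tau=\frac14$. Also $\varphi'(x(\tau))=0$, $v_\tau=(1,0)^*$ and $H_\tau(u,w)=2u_2w_2$, so $H_\tau(v_\tau,\cdot)=0$. The published limit is therefore $Z_2^2$, whereas Proposition 3(a) with $\rho(y)=y_2-\frac12$ gives $(Z_2)_+^2$.

  Along the curve $v''=0$, and the diffusion matrix in the linear equation (3) is positive definite. Hence $Z$ is centered and nondegenerate. The true limit has an atom of mass $\frac12$ at zero, and the published one has no atom.

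The theorem was announced in [7], and the only earlier proof of the general statement known to us is that of [6]. Its second order part confines the minimizing time to shrinking windows and tracks four families of exceptional events. It also bounds two remainders by returning to the differential equation, through Gronwall's inequality and the uniform error of $\hat V_n$. For a point target, Oh and Sakhanenko [8] have recently developed bias-corrected tests. They too bound the error of the minimizing time, and they project onto the normal space of the curve. Our proof needs no windows, no rate for the minimizing time and no estimate on $\hat V_n$. We expand once, at a fixed point $x(\tau)$, and a positive square absorbs the error however large the rescaled time shift may be.

The tools are classical. Part (i) is an instance of Danskin's formula [5], whose statistical use is developed by Shapiro [11]; see also [2]. For second order expansions of optimal values see Shapiro [10], and for the second order delta method see Chen and Fang [3]. Replacing a curve by its tangent line is in the spirit of Chernoff [4]. Pairing a lower bound along all sequences with one sequence that attains it is the method of epi-convergence [9, Chapter 7]. The intermediate value argument in Proposition 3(a) is used for crossing curves in a remark after [7, Corollary 2]. None of these results is invoked below.

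*Proof of Theorem 2.* Skorokhod's representation theorem [1, Theorem 6.7] says that random elements of a separable metric space that converge in distribution have copies that converge almost surely. Since $\mu_n(T)$ is a Borel function of $\xi_n$, we may by (4) assume that, almost surely,

$$\hat X_n=x+\varepsilon_n\xi_n,\qquad \xi_n\to\xi\ \text{ uniformly on }[0,T].$$

Fix such an outcome. The rest of the argument is deterministic. For large $n$ the curve $\hat X_n$ lies in $G$. Subtract a constant from $\varphi$ so that $g(t)=\varphi(x(t))$, and put

$$F_n(t)=\varepsilon_n^{-k}\varphi(\hat X_n(t)),$$

with $k=1$ in (i) and $k=2$ in (ii) and (iii). Let $L(\tau)$ be the expression under the infimum in the relevant part. We must show that $\min F_n\to\inf_M L$.

It suffices to prove the following for each $\tau\in M$: for every sequence $t_n\to\tau$ in $[0,T]$,

$$F_n(t_n)=L(\tau)+R_n+o(1)\quad\text{with }R_n\ge0\text{ for large }n, \tag{6}$$

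and $R_n=0$ for one such sequence.

Indeed, the sequences with $R_n=0$ give $\limsup\min F_n\le\inf_ML$. For the other direction, take a subsequence along which $\min F_n$ tends to its lower limit and minimizers $t_n$ of $F_n$ converge to some $\tau$. Since $\varphi\circ\hat X_n\to g$ uniformly, $\tau$ minimizes $g$, so $\tau\in M$. Setting $t_n=\tau$ for the remaining indices, we get $\liminf\min F_n\ge L(\tau)\ge\inf_ML$ from (6).

To check (6), write $z=\xi(\tau)$ and $z_n=\xi_n(t_n)$, so that $z_n\to z$.

(i) The mean value theorem gives

$$F_n(t_n)=\varphi'(x(\tau))^*z+g(t_n)/\varepsilon_n+o(1).$$

The middle term is nonnegative, and it vanishes for $t_n=\tau$.

(ii) Write $H=H_\tau$ and $w=v_\tau$, and put

$$\sigma=-H(w,z)/H(w,w),\qquad \bar z=z+\sigma w.$$

Then $H(\bar z,w)=0$ and $\frac12H(\bar z,\bar z)=L(\tau)$. Define $s_n$, which need not be bounded, by $t_n=\tau+\varepsilon_n(\sigma+s_n)$. Since $x(t_n)-x(\tau)=(t_n-\tau)(w+o(1))$,

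$$\hat X_n(t_n)-x(\tau)=\varepsilon_n\big[\bar z+s_nw+o(1+|s_n|)\big].$$

The left side tends to zero, and $\varphi(x(\tau)+u)=\frac12H(u,u)+o(|u|^2)$ as $u\to0$. Therefore

$$
\begin{aligned}
F_n(t_n)&=\tfrac12H(\bar z+s_nw,\bar z+s_nw)+o(1+s_n^2)\\
&=L(\tau)+\big(\tfrac12H(w,w)+o(1)\big)s_n^2+o(1).
\end{aligned}
$$

As $H(w,w)>0$, the middle term is eventually nonnegative. It vanishes for $t_n=\tau+\varepsilon_n\sigma$, which lies in $[0,T]$ for large $n$ because $0<\tau<T$.

(iii) Taylor's formula at $x(t_n)$ and the continuity of $\varphi''$ give

$$F_n(t_n)=\tfrac12H_\tau(z,z)+\frac{g(t_n)}{\varepsilon_n^2}+\frac{\varphi'(x(t_n))^*z_n}{\varepsilon_n}+o(1). \tag{7}$$

Let $r_n=\sqrt{g(t_n)}/\varepsilon_n$. By (5), the third term equals $2\delta_nr_n$ with $\delta_n\to0$, where we take $\delta_n=0$ if $r_n=0$. Thus

$$F_n(t_n)=L(\tau)+(r_n+\delta_n)^2+o(1),$$

and the square vanishes for $t_n=\tau$. □

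*Proof of Proposition 3.* (a) When $\hat X_n$ stays in $G$, the continuous function $\rho\circ\hat X_n$ starts at $\rho(x_0)>0$. If its minimum is negative, it has a zero. Hence

$$\mu_n(T)=\min_t\rho(\hat X_n(t))^2=\Big(\min_t\rho(\hat X_n(t))\Big)_+^2 .$$

The function $\rho\circ x$ has minimum 0, attained exactly on $M$. Apply Theorem 2(i) to $\rho$, and then the continuous map $a\mapsto a_+^2$.

(b) Sufficiency is Theorem 2(iii). Suppose that (5) fails. Then there are $c>0$ and times $u_j\to\tau$ such that the vectors $p_j=\varphi'(x(u_j))$ satisfy $|p_j|^2>c\,g(u_j)$. These vectors are nonzero and tend to $\varphi'(x(\tau))=0$. Since $\varepsilon_n\sim\mathrm{const}\cdot n^{-2/(d+3)}$, there are integers $n_j\to\infty$ with $\varepsilon_{n_j}/|p_j|\to1$. After passing to a subsequence, $n_j$ is increasing and $p_j/|p_j|$ tends to a unit vector $e$. All these choices are nonrandom.

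Use the almost sure representation from the previous proof, and put $Z=\xi(\tau)$ and $Q=\frac12H_\tau(Z,Z)$. Expansion (7) did not require (5). Evaluating it once at $\tau$ and once at $u_j$ gives, almost surely,

$$\limsup_j\varepsilon_{n_j}^{-2}\mu_{n_j}(T)\le\tilde Q:=Q+\min\{0,\ c^{-1}+e^*Z\}.$$

We have $\tilde Q\le Q$, and the inequality is strict with positive probability because $e^*Z$ is a nondegenerate normal variable. By Fatou's lemma for bounded variables,

$$\limsup_j\mathbb E\arctan\big(\varepsilon_{n_j}^{-2}\mu_{n_j}(T)\big)\le\mathbb E\arctan\tilde Q<\mathbb E\arctan Q .$$

So $\varepsilon_n^{-2}\mu_n(T)$ does not converge in distribution to $Q$. □

## References

[1] Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley, New York.

[2] Cárcamo, J., Cuevas, A. and Rodríguez, L.-A. (2020). Directional differentiability for supremum-type functionals: Statistical applications. *Bernoulli* **26** 2143–2175.

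[3] Chen, Q. and Fang, Z. (2019). Inference on functionals under first order degeneracy. *J. Econometrics* **210** 459–481.

[4] Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* **25** 573–578.

[5] Danskin, J. M. (1967). *The Theory of Max-Min and its Application to Weapons Allocation Problems.* Springer, New York.

[6] Koltchinskii, V. and Sakhanenko, L. (2009). Asymptotics of statistical estimators of integral curves. In *High Dimensional Probability V: The Luminy Volume. IMS Collections* **5** 326–337.

[7] Koltchinskii, V., Sakhanenko, L. and Cai, S. (2007). Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: Nonparametric kernel estimation and hypotheses testing. *Ann. Statist.* **35** 1576–1607.

[8] Oh, S. and Sakhanenko, L. (2026). Simultaneous inference for integral curves of noisy vector fields under geometric dependence. arXiv:2612.15854.

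[9] Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis.* Springer, Berlin.

[10] Shapiro, A. (1985). Second order sensitivity analysis and asymptotic theory of parametrized nonlinear programs. *Math. Programming* **33** 280–299.

[11] Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.* **30** 169–186.
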